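# A conditional $\sqrt n\,\kappa^{1/4}$ lower bound for parallelizable interior point algorithms for $P_*(\kappa)$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based large-update methods solve a $P_*(\kappa)$-linear complementarity problem (LCP) of order $n$ in $(1+2\kappa)\sqrt n$ iterations, up to logarithmic factors. We ask how much of this bound any kernel function, search direction or step size could save. We consider all methods whose iterations, like a Newton step in finite precision, run in polylogarithmic time on polynomially many processors. We assume that programs with few registers admit no general polynomial parallel speedup. Under this hypothesis we show that, for $0<\gamma\le2$, $\delta>0$ and any $k$, no such method solves all problems with $\kappa\le n^\gamma$ in $\mathcal O(n^{1/2+\gamma/4-\delta}\log^k\frac n\epsilon)$ iterations, even when it starts on the central path. In particular, a power of the handicap must multiply $\sqrt n$ and cannot be moved into an additive term. The proof is an unconditional reduction. It encodes $T_1T_2$ steps of a program in an LCP of order about $T_1T_2^2$ and handicap at most about $T_1^2$, up to factors polynomial in the number of registers.

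**MSC:** 90C33; 90C51; 68Q17

**Keywords:** interior point method; handicap; lower bound; parallel complexity; linear complementarity problem

## 1 Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the LCP asks for vectors $x$ and $s$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1.1}$$

where the product $xs$ is taken componentwise. Write $a_+:=\max\{a,0\}$ and $a_-:=\max\{-a,0\}$. For $\kappa\ge0$, we call $M$ a $P_*(\kappa)$-matrix if

$$\sum_i(\xi_i[M\xi]_i)_-\le(1+4\kappa)\sum_i(\xi_i[M\xi]_i)_+\quad\text{for all }\xi\in\mathbf R^n. \tag{1.2}$$

The least such $\kappa$ is the handicap of $M$. The case $\kappa=0$ is the monotone LCP, which contains linear optimization.

**Example 1.1** Suppose that $DM$ is positive semidefinite for a diagonal matrix $D$ with diagonal entries in $[1,1+4\kappa]$. Then $M$ satisfies (1.2). Both examples in Cho [1] have this form. Their handicap causes no real difficulty, because a scaling of the rows removes it.

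Kojima-Megiddo-Noma-Yoshise [2] showed that interior point methods (IPMs) solve $P_*(\kappa)$-LCPs in time polynomial in $\kappa$ and the input length. Peng-Roos-Terlaky [3], Bai-Ghami-Roos [4, 5] and Lesaja-Roos [6] developed large-update methods based on kernel functions. Cho [1] used a parametric finite barrier and, for each fixed value of its parameter, obtained the bound $\mathcal O((1+2\kappa)\sqrt n\log n\log\frac{n\mu^0}\epsilon)$. E.-Nagy and Végh [7] replaced the handicap by its smallest value over all row scalings. Recently Ma-Végh-Vladu [8] showed that $\mathcal O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations reduce the gap by a constant factor. They also raised the prospect of a logarithmic dependence on $\kappa$.

Less is known about lower bounds. Those of Todd-Ye [9], Deza-Nematollahi-Terlaky [10] and Allamigeon-Benchimol-Gaubert-Joswig [11] concern linear optimization with prescribed directions or neighborhoods. Bubeck-Jiang-Lee-Li-Sidford [12] proved a square-root bound for parallel convex optimization, but for functions that are accessible only through an oracle. Dobkin-Lipton-Reiss [13] proved that linear optimization is P-hard. Their systems can be exponentially ill conditioned, so this does not bound the number of iterations per digit of accuracy. Closest to our approach are the simulations of computations by small-space proof systems, due to Fortnow-Lund [14] and Goldwasser-Kalai-Rothblum [15], and by linear programs of quasi-polynomial size, due to Kalai-Raz-Regev [16]. None of these works involves the handicap.

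The question singled out in [1, 5] is whether some kernel function can improve the known bound for large-update methods. We study it for all parallelizable methods (Definition 2.1), under a sequentiality hypothesis (Hypothesis 2.2). Some hypothesis is necessary. If $\mathrm P=\mathrm{NC}$, a problem with polynomially bounded handicap is solved by a single parallelizable iteration.

Our main result, Theorem 5.3, is a conditional lower bound of essentially

$$\sqrt n\,\kappa^{1/4}\qquad\text{for }\kappa=n^\gamma,\ 0<\gamma\le2.$$

Under the hypothesis, and up to logarithmic factors, it has three consequences for parallelizable methods.

1. No kernel function or search direction lowers the exponent $1/2$ of $n$.
2. If that exponent is kept, the factor $1+2\kappa$ cannot be replaced by $(1+\kappa)^b$ with $b<1/4$. This remains true if an arbitrary polynomial in $\kappa$ is added to the bound.
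3. A bound that is polylogarithmic in $\kappa$ must be nearly linear in $n$ or larger.

The proof has two parts. First, we represent $T_2$ steps of a program by a well-conditioned system of about $T_2^2$ linear inequalities. Connecting $T_1$ such systems in series would multiply their sensitivities, and would give only an exponential bound on the handicap. The second part avoids this. Each system is surrounded by saturating terms that cancel on Boolean data but dominate the response of the system to any perturbation. The resulting stage is nonexpansive in the maximum norm, and a chain of $T_1$ stages has handicap at most about $T_1^2$.

Section 2 describes the methods considered and states the hypothesis. Section 3 constructs the linear system, and Section 4 constructs the complementarity problem. In Section 5 we bound its handicap and derive the lower bound. Section 6 contains concluding remarks.

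We denote the vector of ones by $\mathbf e$, the Euclidean norm by $\|\cdot\|$, the field with two elements by $\mathbf F_2$, and an indicator function by $\mathbf 1\{\cdot\}$. Bits are also read as the real numbers $0$ and $1$. For $c\in\mathbf F_2^N$, the sign vector $\sigma(c)$ has components $(-1)^{c_j}$. The symbol $\operatorname{avg}$ denotes a uniform average. Logarithms have base $2$.

## 2 Preliminaries

We call a problem (1.1) with rational data *centered* if $M\mathbf e+q=\mathbf e$. Then $(\mathbf e,\mathbf e)$ is the point of the central path with $\mu^0=1$, so it is an admissible start for every kernel function and threshold. An *$\epsilon$-solution* is a pair $x,s\ge0$ with $s=Mx+q$ and $x^Ts\le\epsilon$.

A map is *in NC* if it can be computed, in the bit model, in polylogarithmic time on polynomially many processors. Rational arithmetic, matrix multiplication and the solution of nonsingular linear systems are in NC [17, 18].

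---

**Algorithm 1** The generic parallelizable method

Input: a centered $P_*(\kappa)$-LCP, the number $\kappa$, and an accuracy $\epsilon>0$.

begin
&emsp;state := Start$(M,q,\kappa,\epsilon)$;
&emsp;while not Stop(state) do state := Step(state);
&emsp;return the $\epsilon$-solution Point(state);
end

---

**Definition 2.1** A method is *parallelizable* if it has the form of Algorithm 1, the state has polynomially many bits in the length of the input, and the maps Start, Stop, Step and Point are in NC.

For example, one iteration may evaluate an elementary kernel function, solve polylogarithmically many Newton systems in succession, test polynomially many step sizes, and round the result to polynomially many digits. The intermediate points need not be feasible or close to the central path.

A *program* acts on $N\ge2$ one-bit registers and is a list of $T$ instructions. Each instruction either does nothing or has the form $c_l:=\mathrm{NAND}(c_i,c_j)$. The program defines a map $F:\mathbf F_2^N\to\mathbf F_2^N$. To *evaluate* it on an input $c$ is to find the first bit of $F(c)$.

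**Hypothesis 2.2** There are no constants $C,c>0$ for which some algorithm evaluates every program in parallel time $N^CT^{1-c}$ on $(NT)^C$ processors.

This is a worst-case hypothesis, in the spirit of the strict P-completeness of Condon [19]. If it failed, then for $T$ a large fixed power of $\lambda$, polynomially many processors could perform $T$ successive squarings modulo a $\lambda$-bit integer in time $T^{1-c'}$ for some $c'>0$. This would break the time-lock puzzle of Rivest-Shamir-Wagner [20]. Likewise, there would be no iterated sequential functions of the kind used in [21].

## 3 New linear system

In this section we represent a program by a system of about $T^2$ inequalities. We first construct hash functions whose collision bound can be derived from a short list of inequalities.

A *view* on $\mathbf F_2^K$ is a matrix $V$ over $\mathbf F_2$ with $K$ columns. If $V$ has $\rho$ rows, its $2^\rho$ *atoms* are the functions $\mathbf 1\{Vz=\beta\}$, $\beta\in\mathbf F_2^\rho$. Some of them may vanish identically. Every nonnegative function of $Vz$ is a nonnegative combination of these atoms.

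The *size* of a list of views is its total number of atoms. Given a list, we write $f\preceq g$ if $g-f$ is a nonnegative combination of its atoms.

A *certified family of type $(K,b,\zeta,S)$* consists of linear maps $h_r:\mathbf F_2^K\to\mathbf F_2^b$, indexed by seeds $r\in\mathbf F_2^b$, and a nonempty list of views of size at most $S$, such that

$$z_i\,k(z)\preceq\zeta\quad(1\le i\le K),\qquad\text{where }k(z):=\operatorname{avg}_r\mathbf 1\{h_rz=0\}. \tag{3.1}$$

For example, let $h_rz:=\sum_iz_ir^{i-1}$ in the field with $2^b$ elements, and take the identity matrix as the only view. A nonzero polynomial of degree less than $K$ has fewer than $K$ roots, so this family has type

$$(K,\ b,\ K2^{-b},\ 2^K). \tag{3.2}$$

Its size is exponential in $K$. The next lemma increases $K$ at a much smaller cost. Its device of redrawing only a seed that has failed is in the spirit of Moser-Tardos [22].

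**Lemma 3.1** *Let a certified family of type $(K,b,\zeta,S)$ with $0<\zeta\le1$ be given. Let $a\ge2$ and $1\le l\le t$ be integers with $atb\le K$. Then there is a certified family of type*

$$(a^l,\ tb,\ 2^t\zeta^{t-l},\ a^l2^{4tb+2}S).$$

*Proof* Take the complete $a$-ary tree of height $l$ and identify its leaves with the coordinates of $z$. For a seed $r=(r_1,\dots,r_t)$, attach blocks $Y_{v,0},\dots,Y_{v,t}\in\mathbf F_2^b$ to every node $v$.

At a leaf, $Y_{v,0}:=(z_v,0,\dots,0)$ and the other blocks vanish. At an inner node, $Y_{v,0}:=0$ and

$$Y_{v,j}:=h_{r_j}X_{v,j}\qquad(1\le j\le t).$$

Here $X_{v,j}\in\mathbf F_2^K$ lists the blocks $Y_{v',j'}$ with $v'$ a child of $v$ and $0\le j'<j$, padded with zeros. It is linear in $z$ and depends on the seed only through $r_1,\dots,r_{j-1}$. The new map $H_r$ returns the blocks $1,\dots,t$ of the root.

Fix a coordinate $i$. For $z$ with $z_i=1$, place a token on the first bit of $Y_{i,0}$ and perform steps $j=1,\dots,t$. If the token is at the root, nothing happens. Otherwise, read $Y_{v,j}$, where $v$ is the parent of the node holding the token. If this block is nonzero, move the token to its first nonzero bit. If it is zero, leave the token in place and call the step a *stall*. The token always lies on a bit equal to $1$.

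Let $\phi_j$ be the number of stalls in the first $j$ steps. Put $W_j(z):=\operatorname{avg}_r\zeta^{-\phi_j}$ if $z_i=1$, and $W_j(z):=0$ otherwise.

For fixed $r_1,\dots,r_j$, the values read in the first $j$ steps divide the set $\{z_i=1\}$ into at most $2^{jb}$ classes. The indicator $\mathbf 1_C$ of a class $C$ is an atom of a view $V_C$ with at most $jb+1$ rows. The position of the token and the number $\phi_j$ are constant on $C$.

We claim that $W_j\preceq2W_{j-1}$. Fix $r_1,\dots,r_{j-1}$ and a class $C$ after $j-1$ steps. If the token is at the root, the contribution of $C$ to $2W_{j-1}-W_j$ is a positive multiple of $\mathbf 1_C$. Otherwise write $X_{v,j}=Lz$, and let the token lie on coordinate $i'$ of $Lz$. On $C$, the fraction of seeds $r_j$ that cause a stall is $g(z):=[Lz]_{i'}\,k(Lz)$. The contribution of $C$ is therefore a positive multiple of

$$\mathbf 1_C\bigl(1-(\zeta^{-1}-1)g\bigr)=\mathbf 1_C\bigl(\zeta+(\zeta^{-1}-1)(\zeta-g)\bigr).$$

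By (3.1), this is a nonnegative combination of atoms of the views obtained by stacking $V_C$ and $VL$, where $V$ runs through the old list. We put these views into the new list, taking $L=0$ when the token is at the root. The claim follows, and hence $W_t\preceq2^tz_i\preceq2^t$.

Now fix the whole seed and a class $C$ after $t$ steps. If the token has reached the root, then $H_rz\ne0$ on $C$. If not, then $\phi_t>t-l$. In both cases

$$\mathbf 1_C\,\mathbf 1\{H_rz=0\}\le\zeta^{t-l}\zeta^{-\phi_t}\mathbf 1_C.$$

We add the view that stacks $V_C$ and $H_r$, so that this inequality holds with $\preceq$. Summing over $C$ and averaging over $r$, we obtain

$$z_i\operatorname{avg}_r\mathbf 1\{H_rz=0\}\preceq\zeta^{t-l}W_t\preceq2^t\zeta^{t-l}.$$

Finally, we count coordinates, steps, seeds and sequences of values read. The new list has size at most

$$a^l\bigl(t\,2^{2tb}2^{tb+1}S+2^{2tb}2^{2tb+1}\bigr)\le a^l2^{4tb+2}S.\qquad\square$$

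**Lemma 3.2** *For every $\delta>0$ there is a constant $C$ such that, for all $N\ge2$ and $0<\zeta\le\frac12$, there is a certified family of type $(N,b,\zeta,2^{11b})$ with*

$$\max\{N,\zeta^{-1}\}\le2^b\le N^C\zeta^{-1-\delta}.$$

*It can be constructed in time $b^{\mathcal O(1)}$ on $2^{\mathcal O(b)}$ processors.*

*Proof* Choose an integer $d\ge6$ with $\frac{d+1}{d-5}\le1+\delta$. Let $\ell$ be the least integer that is at least $8d^3\log N$, at least $\frac d{d-5}\log\frac1\zeta$, and at least a sufficiently large constant depending on $d$. Let $g$ be the integer with $16^g\le\ell<16^{g+1}$.

Start from (3.2) with $K_0:=16^g$ and $b_0:=4dg$. The error, that is, the third entry of the type, is $2^{-(1-1/d)b_0}$. The size is at most $2^\ell$.

We apply Lemma 3.1 twice, both times with $t=dl$. If $b'\ge d$, such an application turns an error $2^{-(1-j/d)b'}$ into an error at most $2^{-(1-(j+2)/d)tb'}$.

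First take $a=l=2^g$. This is allowed, since $atb_0=4d^2g4^g\le16^g$ for large $g$. We obtain $b_1=4d^2g2^g$ and $K_1=2^{b_1/(4d^2)}$.

Next take $a=\sqrt{K_1}$ and $l=\lceil\ell/(db_1)\rceil$. Since $b_1=\mathcal O(\ell^{1/4}\log\ell)$, the new length $b=tb_1$ satisfies

$$\ell\le b\le(1+1/d)\ell\le\sqrt{K_1}$$

for large $\ell$. So this application is also allowed. The resulting input length is $2^{b/(8d^3)}\ge N$, and the error is at most $2^{-(1-5/d)b}\le\zeta$. The size is at most $2^{\ell+5b_1+5b}\le2^{11b}$. Setting the surplus coordinates to zero preserves (3.1). The bounds on $2^b$ follow from the choice of $\ell$.

Every matrix above is obtained by $b^{\mathcal O(1)}$ products of matrices of order $2^{\mathcal O(b)}$. All seeds and all sequences of values read can be treated in parallel. $\square$

Let a program with $N$ registers and $T$ instructions be given, and fix a positive integer $H$. Let $B$ be the least power of $2$ with $B\ge\max\{2,T^{1/H}\}$. Pad the program to $B^H$ instructions and put

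$$\eta:=\frac1{4NB},\qquad\zeta:=\frac1{48N^2B}. \tag{3.3}$$

Take the family of Lemma 3.2 with $\delta=1/H$. Add to its list the single coordinates and the views $h_rP_j$, $0\le j\le N$, where $P_j$ sets all coordinates after the $j$th to zero. The size is then at most $2^{12b}$.

From now on $f\preceq_dg$ means that $g-f$ is a nonnegative combination of products of at most $d$ atoms. For functions of several vectors, each atom depends on one of them. This relation is invariant under translations of the vectors. Define

$$w:=\sum_jz_j,\qquad\chi_r:=\mathbf 1\{h_rz=0\},\qquad E:=k^2,\qquad D:=1-E.$$

The functions $E$ and $D$ approximate the indicators of $z=0$ and $z\ne0$. Clearly $0\preceq_1\chi_r\preceq_11$, $0\preceq_1w\preceq_1N$ and $0\preceq_2E\preceq_21$.

**Lemma 3.3** *We have*

(i) $1-\chi_r\preceq_2w$ *and* $D\preceq_32w$,

(ii) $wk\preceq_2\zeta w$ *and* $wE\preceq_3\zeta^2w$,

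(iii) $w\preceq_32ND$.

*Proof* For (i), let $a_j:=\mathbf 1\{h_rP_jz=0\}$. Since $a_{j-1}=a_j$ when $z_j=0$,

$$z_j-(a_{j-1}-a_j)=z_j\bigl((1-a_{j-1})+a_j\bigr).$$

Summation over $j$ gives the first relation. The second follows from $2w-D=(w-1+k)(1+k)+w(1-k)$.

For (ii), multiply (3.1) by $z_i$ and sum over $i$. Then use $\zeta^2w-wE=(\zeta w-wk)(\zeta+k)$.

For (iii), use $2ND-w=2(N-w)D+(1-2\zeta^2)w+2(\zeta^2w-wE)$. $\square$

We now define the system. It is a tree of relaxations of Sherali-Adams type [23]. The tree has height $H$. A node of height $j$ represents a segment of $B^j$ consecutive instructions, and the root represents the whole program.

An inner node divides its segment into $B$ equal parts. It has formal vectors $c^0,\dots,c^B\in\mathbf F_2^N$ for the register contents between the parts. Its input is $c^0$ and its output is $c^B$. Divide the seeds into $B$ sets $R_1,\dots,R_B$ of equal size. The node has one child for each pair $(r,\beta)\in\mathbf F_2^b\times\mathbf F_2^b$, and this child represents part $i$ if $r\in R_i$. Thus each seed is used for only one part, which is the source of the exponent $2$ in Theorem 3.5.

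A leaf has one formal vector $c^0$, its input. Its output is the result of applying its instruction to $c^0$.

For every node $v$ we introduce a linear functional $\Lambda_v$ on functions of its formal vectors. A product of atoms has the form

$$\mathbf 1\{Vc=\beta\}=2^{-\rho}\sum_{y\in\mathbf F_2^\rho}(-1)^{y^T\beta}(-1)^{y^TVc},$$

where $c$ collects the formal vectors and $V$ has $\rho$ rows. The variables of $v$ are the values of $\Lambda_v$ on the distinct characters $(-1)^{y^TVc}$ that arise from products of at most seven atoms. Distinct characters are linearly independent, so any real values of these variables define $\Lambda_v$ on their span.

A *link function* is a function $f(c,c')$ of one of the two forms

$$\mathbf 1\{c_j=\tau\},\qquad\mathbf 1\{h_{r'}c=\beta'\}\,\mathbf 1\{h_{r''}c=\beta''\}\,\mathbf 1\{c'_j=\tau\}.$$

The system consists of the following constraints, with each equation written as two inequalities.

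(C1) $\Lambda_v(f)\ge0$ for every node $v$ and every product $f$ of at most seven atoms.

(C2) For every inner node $v$, every child $v'=(r,\beta)$ with $r\in R_i$, and every link function $f$,

$$\Lambda_{v'}\bigl(f(\text{input},\text{output})\bigr)=\Lambda_v\bigl(\mathbf 1\{h_rc^0=\beta\}\,f(c^{i-1},c^i)\bigr).$$

(C3) $\Lambda_{\rm root}(1)=1$.

Suppose that real values of the variables violate each inequality by at most $\xi\ge0$. We write $a\lesssim a'$ if $a\le a'+(NT)^C\xi$ for a constant $C$ that depends only on $H$. If $f\preceq_7g$, then every nonzero product in a representation of $g-f$ has coefficient at most $\max(g-f)$. There are only polynomially many products. Hence, for polynomially bounded $f$ and $g$,

$$f\preceq_7g\quad\Longrightarrow\quad\Lambda_v(f)\lesssim\Lambda_v(g). \tag{3.4}$$

**Lemma 3.4** *Let $v$ be a node whose segment computes the map $F_v$, and let $\bar c\in\mathbf F_2^N$. Put $z:=\mathrm{input}+\bar c$ and $z':=\mathrm{output}+F_v(\bar c)$. Then*

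$$\Lambda_v\bigl(E(z)\,w(z')\bigr)\lesssim\eta\,\Lambda_v\bigl(w(z)\bigr).$$

*Proof* We use induction on the height. The constant in $\lesssim$ may grow with the height, which is at most $H$.

At a leaf, at most one register changes, and its new value depends on two registers. So $w(z')\preceq_23w(z)$. By Lemma 3.3(ii), $E(z)w(z')\preceq_73\zeta^2w(z)\preceq_7\eta w(z)$, and (3.4) applies.

Let $v$ be an inner node and write $\Lambda:=\Lambda_v$. Let $\bar c^0=\bar c,\bar c^1,\dots,\bar c^B$ be the true register contents between its parts, and put $z^i:=c^i+\bar c^i$. Write $w_i$, $E_i$, $D_i$ for the functions $w$, $E$, $D$ at $z^i$, and put

$$\bar\chi_i:=\operatorname{avg}_{r\in R_i}\chi_r(z^0).$$

For $r\in R_i$, apply the induction hypothesis to the child $(r,h_r\bar c^0)$ and the vector $\bar c^{i-1}$. The functions on both sides are combinations of link functions with total coefficient $N$. By (C2) and averaging over $r$,

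$$\Lambda(\bar\chi_iE_{i-1}w_i)\lesssim\eta\,\Lambda(\bar\chi_iw_{i-1}). \tag{3.5}$$

Next we drop factors that lie between $0$ and $1$ and apply Lemma 3.3. This gives

$$\begin{aligned}
E_0D_i&=E_0D_iD_{i-1}+E_0D_iE_{i-1}\bar\chi_i+E_0D_iE_{i-1}(1-\bar\chi_i)\\
&\preceq_7E_0D_{i-1}+\bar\chi_iE_{i-1}D_i+E_0(1-\bar\chi_i)\\
&\preceq_7E_0D_{i-1}+2\bar\chi_iE_{i-1}w_i+\zeta^2w_0
\end{aligned} \tag{3.6}$$

and

$$\bar\chi_iw_{i-1}=\bar\chi_iE_0w_{i-1}+\bar\chi_iD_0w_{i-1}\preceq_72NE_0D_{i-1}+2N\bar\chi_iw_0. \tag{3.7}$$

Let $a_i:=\Lambda(E_0D_i)$. Since $4N\eta=1/B$, the relations (3.4)-(3.7) yield

$$a_i\lesssim\Bigl(1+\frac1B\Bigr)a_{i-1}+\frac1B\Lambda(\bar\chi_iw_0)+\zeta^2\Lambda(w_0).$$

Lemma 3.3 also gives $a_0\lesssim2\zeta^2\Lambda(w_0)$ and

$$\frac1B\sum_{i=1}^B\Lambda(\bar\chi_iw_0)=\Lambda\bigl(k(z^0)w_0\bigr)\lesssim\zeta\Lambda(w_0).$$

We have $0\lesssim\Lambda(w_0)$, $0\lesssim\Lambda(\bar\chi_iw_0)$ and $(1+1/B)^B<3$. Unrolling the recurrence therefore gives

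$$a_B\lesssim3\bigl((B+2)\zeta^2+\zeta\bigr)\Lambda(w_0)\lesssim6\zeta\Lambda(w_0).$$

By Lemma 3.3(iii) and (3.3), $\Lambda(E_0w_B)\lesssim2Na_B\lesssim12N\zeta\Lambda(w_0)=\eta\Lambda(w_0)$. $\square$

**Theorem 3.5** *For every $\delta>0$ there is a constant $C$ with the following property. From a program with $N$ registers, $T$ instructions and map $F$, one can construct in NC a system $Au\le\bar b$ with entries in $[-1,1]$. It has at most $m:=\lfloor N^CT^{2+\delta}\rfloor$ rows and at most $m$ variables. The vector $u$ contains two disjoint blocks $u^{\rm in},u^{\rm out}\in\mathbf R^N$, and for every $c\in\mathbf F_2^N$:*

(i) *some feasible $u$ with entries in $\{0,\pm1\}$ has $u^{\rm in}=\sigma(c)$ and $u^{\rm out}=\sigma(F(c))$;*

(ii) *every real vector $u$ satisfies*

$$\|u^{\rm out}-\sigma(F(c))\|_1\le3N\|u^{\rm in}-\sigma(c)\|_1+(NT)^C\|(Au-\bar b)_+\|_\infty.$$

*Proof* Take the system (C1)-(C3) with $H\ge177/\delta$. Let $u^{\rm in}_j$ and $u^{\rm out}_j$ be the values of $\Lambda:=\Lambda_{\rm root}$ on $(-1)^{c^0_j}$ and $(-1)^{c^B_j}$. Up to sign, the coefficients are Fourier coefficients of indicator functions, so they lie in $[-1,1]$. They can all be computed in parallel.

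There are at most $2\cdot4^{bH}$ nodes, each with $\mathcal O(B^72^{84b})$ variables and constraints. Since $2^b\le N^{\mathcal O(1)}B^{1+1/H}$ and $B\le2T^{1/H}$, the total is at most

$$N^{\mathcal O(1)}B^{2H+177}\le N^CT^{2+\delta}.$$

For (i), let $\Lambda$ be evaluation at the true register contents. If a node carries such an evaluation, with input $\bar c$, give each child $(r,h_r\bar c)$ the evaluation at the true contents for its segment. Give all other nodes the zero functional. Then (C1)-(C3) hold.

For (ii), let $\xi$ be the largest violation, and use the notation of Lemma 3.4 at the root with $\bar c=c$. We have

$$w_B=E_0w_B+D_0w_B\preceq_7E_0w_B+2Nw_0,$$

so Lemma 3.4 gives $\Lambda(w_B)\lesssim3N\Lambda(w_0)$. Moreover,

$$2\Lambda(z^0_j)=\Lambda(1)-\sigma(c)_ju^{\rm in}_j,\qquad2\Lambda(z^B_j)=\Lambda(1)-\sigma(F(c))_ju^{\rm out}_j.$$

By (C3) and $\Lambda(z^B_j)\ge-\xi$, it follows that $2\Lambda(w_0)\lesssim\|u^{\rm in}-\sigma(c)\|_1$ and $\|u^{\rm out}-\sigma(F(c))\|_1\lesssim2\Lambda(w_B)$. These three estimates prove (ii). $\square$

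## 4 New complementarity problem

We assemble an LCP from *units*. A unit has input signals, its own variables $x_i$ with slacks $s_i$, and output signals. Its slacks and outputs are affine functions of its inputs and its own variables. A *solution* of the unit, for given inputs, is a choice of its variables with $x_i,s_i\ge0$ and $x_is_i=0$.

When units are connected without cycles and the initial inputs are constants, every signal becomes an affine function of the vector $x$ of all variables. The slacks then take the form $s=Mx+q$.

To verify (1.2) we must consider an arbitrary vector $\Delta x$. We write $\Delta a$ for the resulting change in a signal or slack $a$. For a unit, we put

$$\pi:=\sum_i(\Delta x_i\Delta s_i)_+,\qquad\nu:=\sum_i(\Delta x_i\Delta s_i)_-,$$

where the sums run over its own variables.

The first unit is the *clamp* of width $\beta>0$. It has an input $a$, two variables, and an output $g$:

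$$s_1:=x_1-a+\beta,\qquad s_2:=x_2+(a-x_1)+\beta,\qquad g:=a-x_1+x_2.$$

**Lemma 4.1** *The clamp has a solution in which $g$ is the point of $[-\beta,\beta]$ nearest to $a$, and $x_1,x_2\le|a|$. For every $\Delta x$ there is $\lambda\in[0,1]$ with*

$$|\Delta g-\lambda\Delta a|\le2\sqrt\pi,\qquad\nu\le\tfrac12\bigl(|\Delta a|+\sqrt\pi\bigr)^2.$$

*Proof* Put $a':=a-x_1$. The solution is $x_1=(a-\beta)_+$ and $x_2=(-\beta-a')_+$.

For real $y$ and $y'$, the product $y(y-y')$ is at least $-y'^2/4$. Also, the squared distance from $y$ to the segment between $0$ and $y'$ is at most $(y(y-y'))_+$.

Applied to $(\Delta x_1,\Delta a)$, the second fact shows that $\Delta a'$ is within $\sqrt\pi$ of $\lambda_1\Delta a$ for some $\lambda_1\in[0,1]$. Applied to $(\Delta x_2,-\Delta a')$, it shows that $\Delta g$ is within $\sqrt\pi$ of $\lambda_2\Delta a'$ for some $\lambda_2\in[0,1]$. Take $\lambda:=\lambda_1\lambda_2$. The first fact gives $\nu\le\frac14(\Delta a^2+\Delta a'^2)$, which implies the last bound. $\square$

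The second unit is the *box* of width $\beta\in(0,1]$. It belongs to a program and to one output register $j$. Take the system of Theorem 3.5, with $C$ an integer, and put

$$G:=17N^2,\qquad\omega:=32(NT)^{2C}.$$

Let $Q$ be the diagonal matrix with entry $G^2$ on the block $u^{\rm in}$, entry $1$ on $u^{\rm out}_j$, and entry $1/m$ elsewhere. The input of the box is a vector $g\in\mathbf R^N$. Let $\hat g$ equal $g$ on the block $u^{\rm in}$ and $0$ elsewhere. The box has one variable for each row of $A$. Its slacks and its output $o$ are given by

$$u:=\hat g-Q^{-1}A^Tx,\qquad s:=x/\omega+\beta\bar b-Au,\qquad o:=u^{\rm out}_j. \tag{4.1}$$

**Lemma 4.2** (i) *If $g=\beta\sigma(c)$, the box has a solution with $|o-\beta\sigma(F(c))_j|\le\beta/2$ and $\|x\|\le\omega$.*

(ii) *For every $\Delta x$,*

$$\Delta o^2+\nu\le\tfrac14G^2\|\Delta g\|^2+\pi.$$

*Proof* For (i), let $u$ minimize the strongly convex function

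$$\Phi(u):=(u-\hat g)^TQ(u-\hat g)+\omega\|(Au-\beta\bar b)_+\|^2,$$

and put $x:=\omega(Au-\beta\bar b)_+$. The optimality condition is the first equation of (4.1). The slack is $s=(Au-\beta\bar b)_-$, so $x$ is a solution.

Comparison with $\beta$ times the vector of Theorem 3.5(i) gives $\Phi(u)\le2\beta^2$. Hence

$$\|u^{\rm in}-g\|_1\le\frac{\beta\sqrt{2N}}G,\qquad\|(Au-\beta\bar b)_+\|\le\beta\sqrt{2/\omega}.$$

In particular $\|x\|\le\omega$. Theorem 3.5(ii), applied to $u/\beta$, bounds the error in $o$ by $\beta/4+\beta/4$.

For (ii), the equations (4.1) give

$$\pi-\nu=\Delta x^T\Delta s=\frac{\|\Delta x\|^2}\omega+(\Delta u-\Delta\hat g)^TQ\Delta u\ge\Delta o^2-\frac{G^2}4\|\Delta g\|^2.\qquad\square$$

Lemma 4.2 allows a box to amplify a perturbation by the factor $G/2$. The next unit removes this amplification.

The *cell* of width $\beta$ has inputs $y\in\mathbf R^N$ and $t\in\mathbf R$. It consists of $2N+1$ clamps and one box, all of width $\beta$:

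$$\begin{aligned}
g_i&:=\operatorname{clamp}(y_i-t),\qquad g_{N+i}:=\operatorname{clamp}(-y_i-t)\qquad(1\le i\le N),\\
o&:=\operatorname{box}(g_1,\dots,g_N),\qquad\hat o:=\operatorname{clamp}(2o).
\end{aligned}$$

Its output is

$$t':=t+\alpha\Bigl(\hat o+G\sum_{l=1}^{2N}g_l\Bigr),\qquad\alpha:=\frac1{4GN}. \tag{4.2}$$

The sum in (4.2) vanishes on the intended inputs, but its coefficient $G$ outweighs the sensitivity of the box. Enforcing monotonicity through a term that is constant on the intended inputs is reminiscent of Berkowitz's treatment of slice functions; see [24].

**Lemma 4.3** (i) *Let $y=\rho\,\sigma(c)$ and $|t|+\beta\le\rho\le1$. Then the cell has a solution, with all variables at most $\omega$, in which*

$$t'=t+\alpha\beta\,\sigma(F(c))_j.$$

(ii) *For every $\Delta x$, with $\pi$ and $\nu$ taken over the whole cell,*

$$|\Delta t'|\le\max\{|\Delta t|,\|\Delta y\|_\infty\}+3\sqrt\pi.$$

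(iii) *If $R\ge\max\{|\Delta t|,\|\Delta y\|_\infty,3\sqrt\pi\}$, then $\nu\le12G^2NR^2$.*

*Proof* For (i), the first $2N$ clamps saturate, so $g_i=\beta\sigma(c)_i=-g_{N+i}$. Thus the sum in (4.2) vanishes. By Lemma 4.2(i), $\hat o=\beta\sigma(F(c))_j$. All inputs of clamps have absolute value at most $3$, which gives the bound on the variables.

For (ii), Lemmas 4.1 and 4.2(ii) give

$$|\Delta\hat o|\le2|\Delta o|+2\sqrt\pi\le G\sum_l|\Delta g_l|+4\sqrt\pi.$$

So $\Delta\hat o$ is within $4\sqrt\pi$ of $\sum_l\gamma_l\Delta g_l$ for some numbers $\gamma_l\in[-G,G]$. Put $p_l:=\alpha(G+\gamma_l)$, so that $0\le p_l\le\frac1{2N}$, and write $y_{N+i}:=-y_i$.

By Lemma 4.1, $\Delta g_l$ is within $2\sqrt\pi$ of $\lambda_l(\Delta y_l-\Delta t)$ for some $\lambda_l\in[0,1]$. Therefore $\Delta t'$ is within $(2+4\alpha)\sqrt\pi\le3\sqrt\pi$ of

$$\Bigl(1-\sum_lp_l\lambda_l\Bigr)\Delta t+\sum_lp_l\lambda_l\,\Delta y_l.$$

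This is a convex combination of $\Delta t$ and the numbers $\pm\Delta y_i$, which proves (ii).

For (iii), each of the first $2N$ clamps contributes at most $\frac12(7R/3)^2\le3R^2$ to $\nu$, and has $|\Delta g_l|\le3R$. The box contributes at most $\frac94G^2NR^2+R^2/9\le3G^2NR^2$. For the last clamp,

$$2|\Delta o|+\sqrt\pi\le3G\sqrt NR+R\le4G\sqrt NR,$$

so it contributes at most $8G^2NR^2$. The total is at most $6NR^2+11G^2NR^2\le12G^2NR^2$. $\square$

Now let a program with $T=T_1T_2$ instructions and an input $c$ be given. Cut the program into $T_1$ segments of $T_2$ instructions, and apply Theorem 3.5 to each segment. Put

$$J:=4GN\lceil\log(2T_1)\rceil,\qquad\rho_i:=\bigl(1-(1-\alpha)^J\bigr)^i.$$

Since $(1-\alpha)^J\le\frac1{2T_1}$, we have $\frac12\le\rho_i\le1$ for $0\le i\le T_1$.

We define signals $y^0,\dots,y^{T_1}\in\mathbf R^N$, starting from the constant $y^0:=\sigma(c)$. The component $y^{i+1}_j$ is produced by $J$ cells in series. Their boxes belong to segment $i+1$ and output register $j$. Cell number $l$, for $0\le l<J$, has width $\rho_i(1-\alpha)^l$, inputs $y^i$ and $t_l$, and output $t_{l+1}$. Here $t_0:=0$ and $y^{i+1}_j:=t_J$.

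There are $Z:=T_1NJ$ cells in all. We denote the data of the resulting LCP by $M_0$ and $q_0$.

**Lemma 4.4** *The data $M_0,q_0$ can be computed in NC, and their entries have absolute value $(NT)^{\mathcal O(1)}$. The LCP has a solution $x^*\le\omega\mathbf e$ at which $y^{T_1}=\rho_{T_1}\sigma(F(c))$, where $F$ is the map of the whole program.*

*Proof* Substitute the formulas for the clamps and the box into (4.2). The input $y$ cancels, and $t'$ equals $t/2$ plus a linear form in the variables of the cell, with coefficients in $[-1,1]$. This gives explicit, polynomially bounded coefficients for all signals and slacks. The widths are rationals of polynomial length and are computed by repeated squaring.

We construct $x^*$ one cell at a time. Suppose that $y^i=\rho_i\sigma(c')$, where $c'$ is the register content after $i$ segments, and let $c''$ be the content after $i+1$ segments. By Lemma 4.3(i) and induction on $l$, the cells for register $j$ have solutions with

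$$t_l=\rho_i\bigl(1-(1-\alpha)^l\bigr)\sigma(c'')_j.$$

Indeed, $|t_l|$ plus the width of cell $l$ equals $\rho_i$, so the lemma applies. Hence $y^{i+1}=\rho_{i+1}\sigma(c'')$. $\square$

## 5 Complexity analysis

We first bound the handicap of $M_0$. A quadratic bound of the same kind was obtained by Hansen and Ibsen-Jensen [25] for discounted stochastic games, whose value operators are contractions in the maximum norm.

**Lemma 5.1** *For $\Delta x$ arbitrary, put $\Pi:=\sum_i(\Delta x_i[M_0\Delta x]_i)_+$. Then*

$$\|\Delta y^{T_1}\|_\infty\le3\sqrt{Z\Pi}. \tag{5.1}$$

*Moreover, $M_0$ is a $P_*(\kappa)$-matrix for $\kappa:=27G^2NZ^2$.*

*Proof* Let $\pi_1,\dots,\pi_Z$ be the values of $\pi$ for the cells. The initial signals are constants. By Lemma 4.3(ii) and induction along the cells, every input and output of a cell changes by at most

$$3\sum_{l=1}^Z\sqrt{\pi_l}\le3\sqrt{Z\Pi}=:R.$$

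This proves (5.1). By Lemma 4.3(iii), the sum of all negative parts is at most $12G^2NR^2Z=108G^2NZ^2\Pi=4\kappa\Pi$. This gives (1.2). $\square$

The next theorem is the reduction. It does not use Hypothesis 2.2.

**Theorem 5.2** *For every $\delta>0$ there is a constant $C$ with the following property. From $T_1$, $T_2$, a program with $N$ registers and $T=T_1T_2$ instructions, and an input $c$, one can compute in NC a centered $P_*(\kappa)$-LCP of order $n$, an accuracy $\epsilon$, and an affine function. They satisfy*

$$n\le N^CT_1^{1+\delta}T_2^{2+\delta},\qquad\kappa\le N^CT_1^{2+\delta},\qquad\epsilon\ge(NT)^{-C},$$

*and the affine function has the sign $\sigma(F(c))_1$ at every $\epsilon$-solution.*

*Proof* We use the artificial problem of [2], with a right-hand side chosen to give an exact center. By Lemma 4.4 we can compute an integer $L=(NT)^{\mathcal O(1)}$ with

$$L\ge2\bigl(\omega+\|M_0\mathbf e\|_\infty+\|q_0\|_\infty\bigr).$$

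Put $\tilde x^0:=L^2\mathbf e-LM_0\mathbf e-q_0$, so that $\tilde x^0\ge\frac12L^2\mathbf e$. Put $\tilde q:=L\mathbf e+L^3/\tilde x^0$, with componentwise division. Consider the LCP in the variables $(x,\tilde x)$ with slacks

$$s=M_0x+\tilde x+q_0,\qquad\tilde s=\tilde q-x. \tag{5.2}$$

At $(L\mathbf e,\tilde x^0)$ all variables and slacks are positive, and all complementarity products equal $L^3$. The point $(x^*,0)$ solves (5.2), because $x^*\le L\mathbf e$.

For arbitrary changes of the variables we have

$$\Delta x_i\Delta s_i+\Delta\tilde x_i\Delta\tilde s_i=\Delta x_i[M_0\Delta x]_i. \tag{5.3}$$

The function $a\mapsto(1+4\kappa)a_+-a_-$ is subadditive. So (5.3) shows that the matrix of (5.2) is a $P_*(\kappa)$-matrix, with $\kappa$ as in Lemma 5.1.

Let $(x,\tilde x)$ be feasible, and take differences with the solution $(x^*,0)$. By nonnegativity and complementarity of that solution, the left side of (5.3) is at most $x_is_i+\tilde x_i\tilde s_i$. Hence

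$$\Pi\le x^Ts+\tilde x^T\tilde s.$$

If this gap is at most $1/(40Z)$, then (5.1) gives $\|\Delta y^{T_1}\|_\infty<\frac12$. By Lemma 4.4, the affine function $y^{T_1}_1$ then has the sign $\sigma(F(c))_1$.

It remains to rescale. Divide each variable by its value at $(L\mathbf e,\tilde x^0)$, and do the same for each slack. The problem becomes centered. All complementarity products, and all products of changes, are divided by $L^3$. Thus (1.2) is preserved, and we may take $\epsilon:=1/(40ZL^3)$.

The order is at most $2Z(m+4N+2)$, where $m\le N^{\mathcal O(1)}T_2^{2+\delta}$ and $Z=\mathcal O(N^4T_1\log(2T_1))$. The stated bounds follow. $\square$

**Theorem 5.3** *Assume Hypothesis 2.2. Let $0<\gamma\le2$, $\delta>0$ and $k\ge0$. Then no parallelizable method finds an $\epsilon$-solution of every centered $P_*(\kappa)$-LCP of order $n$ with $\kappa\le n^\gamma$ in*

$$\mathcal O\Bigl(n^{\frac12+\frac\gamma4-\delta}\log^k\frac n\epsilon\Bigr) \tag{5.4}$$

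*iterations.*

*Proof* Suppose that such a method exists. After decreasing $\gamma$ and $\delta$ slightly, we may assume that $\gamma$ is rational and $\delta<\frac12$. Put $\tau:=2\gamma/(2+\gamma)$. Then $0<\tau\le1$ and

$$2-\tau=\frac{2\tau}\gamma=\frac4{2+\gamma}.$$

Given a program with $T$ instructions, let $T_1:=\lceil T^\tau\rceil$ and $T_2:=\lceil T^{1-\tau}\rceil$, and pad the program to $T_1T_2$ instructions. Apply Theorem 5.2 with a small parameter $\delta'$. We obtain a problem of order at most $N^{\mathcal O(1)}T^{2-\tau+\delta'}$, with $\kappa\le N^{\mathcal O(1)}T^{2\tau+\delta'}$.

If necessary, add independent variables with $s_i=x_i$ until the order $n$ satisfies $\kappa\le n^\gamma$. This preserves centering, condition (1.2) and the sign property. We now have

$$n\le N^{\mathcal O(1)}T^{\frac4{2+\gamma}+\frac{2\delta'}\gamma}.$$

Run the method on this problem, and evaluate the affine function at the point it returns. This evaluates the program. The reduction and each iteration take polylogarithmic time on $(NT)^{\mathcal O(1)}$ processors, and $\log\frac n\epsilon=\mathcal O(\log NT)$. By (5.4), the total time is at most $N^{\mathcal O(1)}T^a(\log NT)^{\mathcal O(1)}$, where

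$$a=\Bigl(\frac4{2+\gamma}+\frac{2\delta'}\gamma\Bigr)\Bigl(\frac{2+\gamma}4-\delta\Bigr).$$

As $\delta'\to0$, the exponent $a$ tends to $1-\frac{4\delta}{2+\gamma}<1$. For small $\delta'$ this contradicts Hypothesis 2.2. $\square$

**Corollary 5.4** *Assume Hypothesis 2.2, and let $a,b,b',k\ge0$. Consider parallelizable methods for centered $P_*(\kappa)$-LCPs.*

(i) *An iteration bound $\mathcal O(n^a(1+\kappa)^b\log^k\frac{n(2+\kappa)}\epsilon)$ is possible only if $a\ge\frac12$ and $a+2b\ge1$.*

(ii) *If $a<\frac12$ and $b<\frac14$, then for every $b'$ the following iteration bound is impossible:*

$$\mathcal O\Bigl(\bigl(\sqrt n(1+\kappa)^b+n^a(1+\kappa)^{b'}\bigr)\log^k\frac{n(2+\kappa)}\epsilon\Bigr).$$

*Proof* For (i), Theorem 5.3 gives $a+b\gamma\ge\frac12+\frac\gamma4$ for all $0<\gamma\le2$. Let $\gamma\to0$ for the first inequality, and take $\gamma=2$ for the second.

For (ii), choose $\gamma\in(0,2]$ with $a+b'\gamma\le\frac12$. For $\kappa\le n^\gamma$, the bound has the form (5.4) with $\delta=(\frac14-b)\gamma$. $\square$

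**Remark 5.5** Under the same hypothesis, the exponent $\frac12$ is already necessary for $\kappa=0$. Use a single box of width $1$ for the whole program, with the constant input $\sigma(c)$. Its matrix $I/\omega+AQ^{-1}A^T$ is positive definite, and Lemma 4.2(ii) gives $|\Delta o|\le\sqrt\Pi$. The embedding (5.2) then produces a centered monotone LCP of order at most $N^CT^{2+\delta}$. The proof of Theorem 5.3 applies with $\gamma=0$ in (5.4), and no padding of the order is needed.

## 6 Concluding remarks

A large-update method performs $\mathcal O(\log\frac n\epsilon)$ outer iterations, so our results concern the number of inner iterations. Under Hypothesis 2.2, no kernel function with parallelizable iterations reduces the exponent of $n$ in the bounds of [1, 3-6]. If that exponent is kept, no such kernel function reduces the exponent of $\kappa$ below $\frac14$. A polylogarithmic dependence on $\kappa$, as contemplated in [8], would require $n^{1-o(1)}$ parallelizable iterations. Since the optimized handicap of [7] never exceeds the handicap, Corollary 5.4 also applies to bounds stated in terms of it.

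The lower bound is conditional, and it ignores logarithmic factors. The constants in the construction are too large for numerical tests. The restriction to parallelizable iterations is essential: Jiang-Kyng-Zöcklein [26] solve linear programs in $\mathcal O(\log\frac n\epsilon)$ iterations, each of which runs a long sequential procedure.

We have not determined the exact exponent of $\kappa$. For bounds of the form $\sqrt n(1+\kappa)^b$ we show only that $b\ge\frac14$, whereas the exponents in [8] are $1$ with the factor $\sqrt n$ and $\frac12$ with the factor $n^{9/8}$. Our argument also gives nothing beyond $n^{1-o(1)}$ when $\kappa>n^2$. It therefore leaves open whether all $P_*$-LCPs can be solved in polynomial time.
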